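# THE PRICE OF AN UNKNOWN TARGET: ACCURACY, WIDTH AND DEPTH IN PARALLEL MASKED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many rounds of model calls are needed to generate independent noisy pairs if the sampler may use the model in any way, but is not told the target? We consider $n$ pairs with unknown mismatch rates and a coherent model with KL error $B$. Each round allows $M$ forward passes at arbitrary contexts, with exact answers and unlimited computation. This covers remasking, confidence selection, speculative decoding and particle methods. For $M\ge n^2$ and $B$ below a constant depending on the desired total variation (TV) accuracy, the optimal number of rounds is
$$\Theta\Big(1+\frac{\log n}{\log(1/B)+\log\log M}\Big).$$
At fixed depth $K$, the critical budget is $n^{-1/(2K)}$ times a factor between two positive powers of $\log M$. The exponent previously found for samplers that irreversibly commit their draws is therefore also an information-theoretic limit. The lower bound hides the target in nested mixtures with matching moments. A cancellation lemma for sums of subcube indicators makes it valid for exact heads on a binary alphabet. The matching algorithm also learns the target.

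## 1 INTRODUCTION

A masked model predicts every missing coordinate in one forward pass, so an exact model of a product law can be sampled at once. Anonymous (2026) showed that this speed is fragile. For independent noisy pairs, a model with vanishing KL error can force $\Omega(\log n/\log\log n)$ rounds. With $K$ rounds spent on the mismatch bits, the tolerable error in their exchangeable class has order $n^{-1/(2K)}$.

Their sampler knows the target, but must choose each batch before drawing it and keep whatever it draws. They also show that three rounds suffice once the sampler may filter candidates using target probabilities. This suggests that the obstruction comes from the commitment rule.

A sampler that knows the target and may use it freely has no need for a model, however. The case that matters is the one in which the model is the only source of information. We ask:

> If the target is unknown, can any use of the model, however wide or elaborate, remove the depth caused by a small training error?

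The problem is a form of robust estimation. The model is a slightly corrupted product law, and the scarce resource is adaptivity.

### 1.1 OUR RESULTS

The answer is no, and we determine the tradeoff. Each pair has its own unknown mismatch rate, and the model's mismatch law is arbitrary.

**Main result (informal; Theorem 3).** With $M\ge n^2$ passes per round, the optimal depth and the critical $K$-round budget are
$$K^*=\Theta\Big(1+\frac{\log n}{\log(1/B)+\log\log M}\Big),\qquad B^*=n^{-1/(2K)}(\log M)^{\Theta(1)}. \tag{1}$$
If $B=n^{-\beta}$, the optimal depth is exactly $\lceil 1/(2\beta)\rceil$ at every width from $n^2$ to $\exp(n^{o(1)})$. When that depth is at least two, removing one round raises the minimax TV error from $o(1)$ to $1-o(1)$.

**Accuracy and width are not interchangeable.** In (1), multiplying $1/B$ by a factor has the same effect as raising $M$ to that power.

**Exact and coherent answers.** The hard oracle returns the exact conditionals of one fixed law $R\ge(1-B)P$. It neither rounds its answers nor withholds them at unlikely contexts. The lower bound therefore also applies to sampling $R$ itself from exact counting queries, although $R$ is within TV distance $B$ of a product law.

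## 2 MODEL: UNKNOWN TARGETS AND PARALLEL QUERIES

We use natural logarithms. For a measure $\mu$ and a function $f$ on $\{0,1\}^n$, put $\mu(f)=\sum_x\mu(x)f(x)$. Constants without subscripts are absolute.

**Targets and models.** For $p\in[1/8,3/8]^n$, let $P_p=\bigotimes_i\mathrm{Ber}(p_i)$. Pair $i$ is $(A_i,A_i\oplus X_i)$, where the representatives $A_i$ are independent fair bits, independent of the mismatch vector $X$. The target has $X\sim P=P_p$ and the model has $X\sim R$. An *instance of budget $B$* is a pair $(P,R)$ with $\mathrm{KL}(P\|R)\le B$. This divergence equals the total excess masked-prediction loss (Anonymous, 2026, Appendix A).

**Reduction to mismatch bits.** A *context* $y$ fixes the coordinates in a set $S$. We identify it with its subcube and write $|y|=|S|$. The *heads* at $y$ are
$$q_i(y)=R(X_i=1\mid y),\qquad i\notin S.$$
A lone endpoint of a pair is a fair bit independent of $X$. Hence every prediction of the pair model is determined by the heads at the context given by the completed pairs. Conversely, showing one endpoint of every other pair obtains all these heads in one pass. A sampler can draw the representatives itself, so we work with $X$ alone.

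**Definition 1 (Target-blind sampler).** A $(K,M)$-sampler is a measurable randomized algorithm with $K$ rounds. In each round it uses its seed and the answers from earlier rounds to choose at most $M$ contexts. It receives all heads at those contexts as exact real numbers. It then outputs a point of $\{0,1\}^n$, whose law is denoted $Q_R$. It knows $n,K,M,B$, but neither $P$ nor $R$.

Queried contexts need not be consistent with each other or with the output. The representative round of Anonymous (2026) requires no query, so $K$ rounds here correspond to $K+1$ rounds there.

**The minimax quantities.** Let
$$\mathcal E_n(K,M,B)=\inf_{(K,M)\text{-samplers}}\ \sup_{(P,R)\text{ of budget }B}\mathrm{TV}(P,Q_R).$$
Write $K_n^*(M,B,\varepsilon)$ for the least $K\ge1$ with $\mathcal E_n\le\varepsilon$. Write $B_n^*(K,M,\varepsilon)$ for the supremum of budgets with $\mathcal E_n\le\varepsilon$.

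## 3 OPTIMAL DEPTH AT A GIVEN BUDGET AND WIDTH

### 3.1 WARM-UP: A SHORT LIST OF TARGETS CAN BE SCANNED

Querying all prefixes of a context $y$ gives $R(y)$ in one round, by the chain rule. This defeats the most obvious way to hide the target.

**Proposition 2.** *Let $0<\alpha<1$, and suppose $P$ is within TV distance $\alpha$ of a member of a known list of $m$ laws. One round of $O(nm\alpha^{-2}\log(2m/\alpha))$ passes gives error at most $\sqrt{2B}+4\alpha$.*

*Proof.* For each listed $P'$, estimate $\mathrm{TV}(P',R)=\mathbb E_{X\sim P'}[1-R(X)/P'(X)]_+$ by sampling, as in Canonne & Rubinfeld (2014). By Hoeffding's inequality, all estimates are accurate to $\alpha$ with probability at least $1-\alpha$. By Pinsker's inequality, the minimizer is then within $\sqrt{B/2}+3\alpha$ of $R$. Output a draw from it. ∎

A single unknown common rate needs only $m=O(\sqrt n/\alpha)$. The ladder of Anonymous (2026) is thus solved in one round even when its rate is concealed. A lower bound needs superpolynomially many possible targets, and the model must hide which of them carries almost all of its mass.

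### 3.2 THE MINIMAX TRADEOFF AND ITS TWO HALVES

**Theorem 3 (Accuracy, width and depth).** *Fix $\varepsilon\in(0,1)$. The following hold for all sufficiently large $n$.*

*(a) For every $M\ge n^2$ and $0<B\le c\varepsilon^2$,*
$$c\Big(1+\frac{\log n}{\log(1/B)+\log\log M}\Big)\le K_n^*(M,B,\varepsilon)\le C\Big(1+\frac{\log n}{\log(1/B)+\log\log M}\Big).$$

*(b) For fixed $K\ge1$ and $n^2\le M\le\exp(n^{1/(50K)})$,*
$$c_{K,\varepsilon}(\log M)^{1/2}\,n^{-1/(2K)}\le B_n^*(K,M,\varepsilon)\le C(\log M)^{24}\,n^{-1/(2K)}.$$

*(c) For fixed $\beta>0$ and $n^2\le M\le\exp(n^{o(1)})$, we have $K_n^*(M,n^{-\beta},\varepsilon)=\lceil1/(2\beta)\rceil$.*

For small $\varepsilon$, the restriction $B=O(\varepsilon^2)$ is necessary. Two targets whose first rates differ by order $\sqrt B$ can share one model.

The theorem follows from two finite bounds. In both, $n$ exceeds an absolute constant and all parameters may depend on $n$.

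**Theorem 4 (Lower bound for all samplers).** *Let $K,M\ge1$, $0<B\le1$, $0<\Delta\le1/4$ and $\ell=\log(nM)$. Suppose*
$$n\Delta^2\,(B/\ell^{24})^{2K}\ge1. \tag{2}$$
*For every $(K,M)$-sampler there is an instance of budget $B$ with*
$$\mathrm{TV}(P,Q_R)\ge1-1/n.$$
*This instance satisfies $R\ge(1-B)P$, and $|q_i(y)-p_i|\le\Delta$ at every context.*

**Theorem 5 (Upper bound).** *For $K\ge1$, $M\ge n^2$ and $0<B\le c$, a $K$-round algorithm of width $M$ finds $\hat p$ such that, with probability at least $1-1/n$,*
$$\mathrm{TV}(P,P_{\hat p})\le C\sqrt B+\sqrt n\,\Big(\frac{CB}{\sqrt{\log M}}\Big)^K. \tag{3}$$
*Sampling from $P_{\hat p}$ bounds $\mathcal E_n(K,M,B)$ by the right side plus $1/n$.*

Producing one sample therefore needs the same order of depth as learning the whole target.

## 4 TECHNICAL OVERVIEW

Both proofs describe the same rate of progress. One round shrinks the uncertainty in $p$ by a factor $B$, up to powers of $\log M$.

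### 4.1 LOWER BOUND: A LADDER WITH MATCHING MOMENTS

**One hidden word per scale.** We use rates $p_i(\theta)=1/4+\langle a_i,\theta\rangle$, where $\theta$ has dimension $D=O(\ell^3)$ and the vectors $a_i$ are public. The target parameter is
$$\delta_1\sigma_1+\dots+\delta_{K+1}\sigma_{K+1},\qquad \sigma_j\sim\mathrm{Unif}\{0,1\}^D,\qquad \delta_{j+1}/\delta_j\ge B/\ell^{18}.$$
The model is a mixture over $\theta$ made of nested clusters. Cluster $j$ is centered at the $j$th partial sum. A fraction $B/(3K)$ of its mass makes its low-order moments independent of all later words. This mass can compensate only for a displacement proportional to itself, which explains the factor $B$ between scales.

**Small and large contexts.** The likelihood of a small context is nearly a low-degree polynomial on cluster $j$, so it sees only the matched moments. A large context has a sharply peaked likelihood. If it is chosen without knowing $\sigma_j$, the peak misses the cluster with high probability. In both cases the later words have a tiny effect.

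**Why a tiny effect is not enough.** Exact answers can reveal arbitrarily small signals. We therefore add a small mixture with Gaussian weights to the model. Coherence prevents this noise from being independent across queries, so a sampler could try to cancel it by taking linear combinations of context probabilities.

Two lemmas rule this out. Any combination of $N$ subcube indicators can be rewritten with $n^{O(\log N)}$ terms and controlled cancellation (Lemma 9). Its size is also detected by one of the components carrying the noise (Lemma 10). A combination that suppresses the noise thus suppresses the signal too. A coupling then shows that round $j$ reveals essentially nothing beyond $\sigma_1,\dots,\sigma_j$.

### 4.2 UPPER BOUND: A CONTRACTION FOR THE UNKNOWN RATES

Suppose $\|\hat p-p\|_2^2\le v$. On a random fraction $s\asymp(\log M)/v$ of the coordinates, $P$ has KL divergence $O(\log M)$ from $P_{\hat p}$. One round of rejection sampling can then produce a *pilot*, a context on those coordinates with nearly the target law. The acceptance rule uses only model probabilities.

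The heads at this pilot have total squared error $O(B+B^2/s)$ with good probability (Lemma 12). They supply the next estimate, and
$$v\ \longmapsto\ C\Big(B+\frac{B^2}{\log M}\,v\Big). \tag{4}$$
Pilots are discarded after use, so their errors do not accumulate in the output.

## 5 NEARLY EXACT MODELS CAN REQUIRE GROWING EXPECTED DEPTH

**Corollary 6.** *Fix $\varepsilon\in(0,1)$ and a polynomial width. Consider instances whose KL error, joint TV error and worst head error are all at most $1/\log n$. Suppose a sampler with no round cap halts almost surely and is within TV distance $\varepsilon$ of $P$ on all of them. On some such instance, its expected number of rounds is at least*
$$(1-\varepsilon-o(1))\,\frac{\log n}{60\log\log n}.$$
*The same holds if accuracy is measured against $R$.*

The last sentence covers every exact speculative decoder whose only access to the instance is through the heads. At fixed accuracy, Theorem 5 attains this order.

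## 6 RELATED WORK AND DISCUSSION

**The closest result.** Anonymous (2026) introduced the accuracy threshold for noisy pairs. We borrow their ideas of geometrically spaced scales, of splitting the likelihood ratio as $1+2g+g^2$, and of calibrating a pilot by rejection. Their converse follows the posterior along one committed path, and Proposition 2 shows that its witness is easy for our samplers. Neither converse implies the other, since theirs restricts actions and ours restricts information. Wen et al. (2026) study commitment rules for known targets. Kawata et al. (2026) add probes for an unknown forest, with a converse for product-commit samplers.

**Sampling through oracles.** Anari et al. (2024) prove a $\widetilde\Omega(n^{1/3})$ round bound for arbitrary laws with exact counting queries. Their argument also separates contexts that are too small from contexts that are too large. Its instances are uniform on affine subspaces, and mixing one into a known product law with weight $B$ cannot force error above $B$. Anari et al. (2025) sample arbitrary laws in $\widetilde O(\sqrt n)$ rounds. We use their device of verifying a whole product proposal in parallel.

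Chen et al. (2026) and Chen & Wang (2026) give query lower bounds for masked sampling of strongly dependent targets. Kou & Wang (2026) give round lower bounds for diffusion sampling. The last two works design approximate oracles that suppress information. Dogariu (2026) proves a logarithmic round bound for log-concave sampling. Here the target is a product, and all of the depth comes from coherent model error.

**Tools from learning theory.** Moment matching is standard in statistical-query lower bounds for robust estimation, including product laws (Diakonikolas et al., 2017; 2022). Those bounds concern query count and tolerance. Lemma 10 is a quantitative relative of the low-degree identifiability of subcube mixtures (Chen & Moitra, 2019). The branching recursions in Appendix C follow the style of Ehrenfeucht & Haussler (1989). Lemma 12 is a pinning argument in the sense of Montanari (2008) and Raghavendra & Tan (2012), with a square-root potential that yields $B^2$.

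**Scope and limitations.** The correct power of $\log M$ in Theorem 3(b) is undetermined, and the constants make our results asymptotic. The upper bound uses width at least $n^2$ and rates bounded away from zero and one. The lower bound concerns masked contexts. It does not cover oracles for arbitrary exponential tilts.

## A CONSTRUCTION OF THE HARD INSTANCES

### A.1 PARAMETERS

Appendices A–D assume (2). It implies $K\le\ell$ and $B,\Delta\ge n^{-1/2}$. Put
$$w=B/3,\qquad b=w/K,\qquad N=KM(n+1).$$
Make the following choices in order.

1. Let $d$ be the least integer with $(4/3)^d>N$. Then $d=O(\ell)$.
2. Let $r$ be the least integer with $N(4n)^d(2/3)^r\le n^{-2}$. Then $r=O(\ell^2)$.
3. Let $D=\lceil r\log_2n\rceil=O(\ell^3)$.
4. Let $J=n^D\sum_{j\le d}\binom nj$ and $\gamma=w/(2nJ^2)$. Then $\log(1/\gamma)=O(\ell^4)$.
5. Let $k\ge r$ be the least integer for which $\eta:=2e^{1-k}(672n^{D+4})^d/\gamma$ satisfies $N\eta\le n^{-2}$. Then $k=O(\ell^5)$.

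For $1\le j\le K+1$, define
$$\rho=\frac{b}{2^{13}D^2k^2},\qquad \delta_j=\frac{\Delta}{12D}\rho^{j-1},\qquad s_j=\frac{\delta_j}{2^{10}D}.$$
Since $KD^2k^2=O(\ell^{17})$, we have $\rho\ge B/\ell^{18}$ for large $n$. Thus (2) gives $n\Delta^2\rho^{2K}\ge\ell^{12}$. As $D^2k=O(\ell^{11})$, it follows that
$$n\ge256k/\delta_{K+1}^2. \tag{5}$$

### A.2 A LINEAR FAMILY OF TARGETS

Choose $a_1,\dots,a_n\in\{0,1\}^D$ so that any $r$ of them are linearly independent over $\mathbb F_2$. The Gilbert–Varshamov greedy choice works, because each new vector must avoid at most $n^{r-1}<2^D$ sums of earlier ones. Set
$$\Theta=[-3\delta_1,3\delta_1]^D,\qquad p_i(\theta)=\tfrac14+\langle a_i,\theta\rangle,\qquad P_\theta=P_{p(\theta)}.$$
All these rates are within $\Delta/4$ of $1/4$. Define
$$\|f\|=\max_{\theta\in\Theta}P_\theta(|f|),\qquad L(y)=\|\mathbf 1_y\|=\max_{\theta\in\Theta}P_\theta(y).$$
Divide $\Theta$ into $n^D$ congruent cubes, and let $\mathcal G$ be their centers. Moving $\theta$ to its center changes each rate by at most $1/(16n)$. It therefore changes each point probability by a factor at most $(1+1/n)^n\le e$. Hence
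$$\|f\|\le e\max_{\theta\in\mathcal G}P_\theta(|f|). \tag{6}$$

### A.3 MATCHING MOMENTS WITH LITTLE MASS

For laws on $\mathbb R^D$, write $\lambda\equiv\lambda'$ if they agree on all polynomials of total degree at most $k$.

**Lemma 7.** *For $s>0$, put $s'=sb/(4Dk^2)$. There is a law $\kappa$ with the following property. Every law $\lambda$ on $[-s',s']^D$ has a companion law $\beta$ on $[-s,s]^D$ such that $(1-b)\lambda+b\beta\equiv\kappa$.*

*Proof.* Rescale to $s=1$ and put $a=b/D$. Let $\omega$ be the arcsine law on $[-1,1]$, let $T_m$ be the Chebyshev polynomials, and let $\mathsf{pt}_t$ be the point mass at $t$. For $|t|\le a/(4k^2)$, define
$$\kappa_t=(1-a)\,\mathsf{pt}_t+\Big[a+2(1-a)\sum_{m=1}^k\big(T_m(0)-T_m(t)\big)T_m\Big]\omega .$$
We have $|T_m(t)-T_m(0)|\le m|\arcsin t|\le2m|t|$. The bracket is therefore at least $a-4k^2|t|\ge0$. By orthogonality, $\kappa_t$ has mass one and $\int T_m\,d\kappa_t=(1-a)T_m(0)$ for $1\le m\le k$. So its first $k$ moments do not depend on $t$.

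The law $\tilde\lambda=\int\kappa_{t_1}\otimes\dots\otimes\kappa_{t_D}\,d\lambda(t)$ thus satisfies $\tilde\lambda\equiv\kappa:=\kappa_0^{\otimes D}$. Also $\tilde\lambda\ge(1-a)^D\lambda\ge(1-b)\lambda$. Take $\beta=(\tilde\lambda-(1-b)\lambda)/b$. ∎

Let $\sigma_1,\dots,\sigma_{K+1}$ be independent and uniform on $\{0,1\}^D$, and put $\theta_j=\sum_{i\le j}\delta_i\sigma_i$. Then
$$\theta_j+[-4s_j,4s_j]^D\subset\Theta. \tag{7}$$
Write $u+\lambda$ for the translate of a law $\lambda$ by $u$. We construct laws $\lambda_j$ on $[-s_j,s_j]^D$, depending only on $\sigma_{>j}$, whose moments up to degree $k$ do not depend on $\sigma$. Start from $\lambda_{K+1}=\mathsf{pt}_0$ and set
$$\lambda_j=(1-b)(\delta_{j+1}\sigma_{j+1}+\lambda_{j+1})+b\beta_j .$$
The translated law is supported in the cube of radius $2\delta_{j+1}=s_jb/(4Dk^2)$. Let $\beta_j$ be its companion from Lemma 7 with $s=s_j$, computed with $\sigma_{>j+1}=0$. By induction, the same companion works for every $\sigma_{>j+1}$. This proves the moment property, and **$\beta_j$ depends only on $\sigma_{j+1}$**.

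Put $\nu_\sigma=\theta_1+\lambda_1$ and $\mu_\sigma=\int P_\theta\,d\nu_\sigma(\theta)$. Unrolling the recursion gives, for each $j$,
$$\nu_\sigma=\sum_{i<j}b(1-b)^{i-1}(\theta_i+\beta_i)+(1-b)^{j-1}(\theta_j+\lambda_j). \tag{8}$$
The sum over $i<j$ depends only on $\sigma_{\le j}$. The target is $P=P_{\theta_{K+1}}$. Taking $j=K+1$ in (8) shows that $\mu_\sigma\ge(1-w)P$.

### A.4 THE MODEL

Let $\mathcal U$ be the indexed family of the $J$ product laws with rate vectors
$$p(\theta)+\mathbf 1_T/n,\qquad \theta\in\mathcal G,\quad T\subset[n],\quad |T|\le d.$$
Draw independent standard normals $(z_U)_{U\in\mathcal U}$, independently of $\sigma$, and set
$$\widetilde R=\mu_\sigma+\gamma\sum_{U\in\mathcal U}(nJ+z_U)\,U. \tag{9}$$
Call $z$ *valid* if $|z_U|\le nJ$ for all $U$. By Chebyshev's inequality, this fails with probability at most $n^{-2}$. For valid $z$, the added measure is nonnegative and has mass at most $w$. Let $R$ be the normalization of $\widetilde R$. Then
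$$R\ge\frac{1-w}{1+w}P\ge(1-B)P,\qquad \mathrm{KL}(P\|R)\le\log\frac{1+w}{1-w}\le B.$$
Every head of $R$ is an average of component rates. These all lie within $\Delta/4+1/n\le\Delta/2$ of $1/4$, so $|q_i(y)-p_i|\le\Delta$. Every valid instance thus has the side properties claimed in Theorem 4.

## B WHAT A SINGLE CONTEXT REVEALS

Write $\sigma^{(j)}=(\sigma_1,\dots,\sigma_j,0,\dots,0)$.

**Lemma 8.** *Fix $j\le K+1$, the words $\sigma_{<j}$, and a context $y$. With probability at least $1-(2/3)^r$ over $\sigma_j$, both of the following hold.*

*(i) If $|y|\ge256k/\delta_j^2$, then $P_\theta(y)<e^{-k}L(y)$ for all $\theta\in\theta_j+[-s_j,s_j]^D$.*

*(ii) For every $\sigma_{>j}$, we have $|\mu_\sigma(y)-\mu_{\sigma^{(j)}}(y)|\le2e^{-k}L(y)$.*

*Proof.* Let $S$ be the set fixed by $y$.

**Large contexts.** Suppose $|S|\ge256k/\delta_j^2$, and let $\hat\theta$ maximize $P_\theta(y)$ on $\Theta$. On the segment from $\hat\theta$ to $\theta$, parametrized by $[0,1]$, the log-likelihood has nonpositive initial derivative. Its second derivative is at most $-\sum_{i\in S}\langle a_i,\theta-\hat\theta\rangle^2$. Therefore
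$$P_\theta(y)\ge e^{-k}L(y)\quad\Longrightarrow\quad\sum_{i\in S}\langle a_i,\theta-\hat\theta\rangle^2\le2k.$$
Call a value of $\sigma_j$ *bad* if its cube contains such a $\theta$. Two bad values $\tau,\tau'$ have witnesses satisfying $\sum_{i\in S}\langle a_i,\theta-\theta'\rangle^2\le8k$. Whenever the integer $\langle a_i,\tau-\tau'\rangle$ is nonzero,
$$|\langle a_i,\theta-\theta'\rangle|\ge\delta_j-2Ds_j\ge\delta_j/2.$$
This can occur for at most $32k/\delta_j^2\le|S|/8$ indices in $S$.

If a bad value exists, fix one, $\tau'$. Let $T$ be a uniform $r$-subset of $S$, and consider the event that $\langle a_i,\sigma_j-\tau'\rangle$ is even for all $i\in T$. By linear independence, its probability is $2^{-r}$. Given any bad value of $\sigma_j$, its probability is at least $(3/4)^r$, because $|S|\ge8r$. Hence $\Pr(\sigma_j\text{ is bad})\le(2/3)^r$. This proves (i). By (8), it also proves (ii) for large contexts.

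**Small contexts.** Suppose $|S|<256k/\delta_j^2$. For $u\in[-s_j,s_j]^D$, consider the polynomial $F(\zeta)=P_{\theta_j+\zeta u}(y)$ on the complex disk $|\zeta|\le4$. By (7), each of its linear factors has real part at least $1/8$. Each imaginary part is at most $4Ds_j$ in absolute value. For $a\ge1/8$ we have $|a+\mathrm ih|\le ae^{32h^2}$. Thus
$$|F(\zeta)|\le L(y)\exp(512D^2s_j^2|S|)\le e^{k/8}L(y).$$
By Cauchy's estimate, $F(1)$ differs from its degree-$k$ Taylor sum at zero by at most $4^{-k}e^{k/8}L(y)\le e^{-k}L(y)$. That Taylor sum is a polynomial of degree at most $k$ in $u$. Its integral under $\lambda_j$ does not depend on $\sigma_{>j}$. Now (8) gives (ii) for every $\sigma_j$. ∎

## C FROM SINGLE CONTEXTS TO LINEAR COMBINATIONS

A *representation* of a function is an expression $f=\sum_yc_y\mathbf 1_y$, with repeated contexts allowed. Its *majorant* is $\bar f=\sum_y|c_y|\mathbf 1_y$. Call $f$ *$m$-sparse* if it has a representation with fewer than $(4/3)^m$ terms. Only the zero function is $0$-sparse.

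A short representation can have exponential cancellation. For example, subtracting from $1$ the $n$ indicators "the first one is at position $i$" leaves the indicator of a single point. Lemma 8 is too weak to apply term by term to such an expression, so we first rewrite it.

**Lemma 9 (Removing cancellation).** *Let $\Lambda=24n^{D+1}$. Every $m$-sparse $f$ has a representation with at most $(4n)^m$ terms and $\|\bar f\|\le\Lambda^m\|f\|$.*

*Proof.* We prove a stronger statement by induction on $m$. Let $g$ be an $m$-sparse function of the coordinates in a set $I$, and let $\pi$ be a context fixing no coordinate of $I$. We claim that $g$ has a representation on $I$ with at most $(4n)^m$ terms and
$$\|\mathbf 1_\pi\bar g\|\le\Lambda^m\|\mathbf 1_\pi g\|.$$
The case $m=0$ is trivial. Let $m\ge1$, and put $Q=(4/3)^m$ and $G=\|\mathbf 1_\pi g\|$.

**Step 1: remove frequent coordinates.** Suppose some coordinate $i$ is fixed by more than $Q/2$ terms. Then some value $a$ is required by more than $Q/4$ terms, so the restriction to $x_i=1-a$ is $(m-1)$-sparse. Split off that piece and continue with the restriction to $x_i=a$.

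This produces at most $n$ pieces on disjoint subcubes. Apply the induction hypothesis to each, adding its fixed coordinates to $\pi$. Together they contribute at most $n(4n)^{m-1}$ terms and at most $n\Lambda^{m-1}G$ to the norm.

The remainder is a function $g'$ of a set $I'$, under a context $\pi'$ extending $\pi$. It satisfies $\|\mathbf 1_{\pi'}g'\|\le G$, and every $i\in I'$ is fixed by at most $Q/2$ of its terms.

**Step 2: represent the derivatives.** For $i\in I'$, the function $\partial_ig'=g'|_{x_i=1}-g'|_{x_i=0}$ is $(m-1)$-sparse. Both values of $x_i$ have probability at least $1/8$ under every $P_\theta$, so $\|\mathbf 1_{\pi'}\partial_ig'\|\le8G$. By induction, $\partial_ig'$ has a representation on $I'\setminus\{i\}$ with at most $(4n)^{m-1}$ terms, whose majorant $h_i$ satisfies
$$\|\mathbf 1_{\pi'}h_i\|\le8\Lambda^{m-1}G. \tag{10}$$

**Step 3: integrate in a random order.** Let $\theta^\circ$ maximize $P_\theta(\pi')$ on $\Theta$. Let $\mathsf E_A$ average the coordinates in $A$ under $P_{\theta^\circ}$. This operator sends a context indicator to a nonnegative multiple of a context indicator.

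Give the elements of $I'$ independent uniform times $t_i\in[0,1]$, and put $A_i=\{j\in I':t_j<t_i\}$. Telescoping gives
$$g'=\mathsf E_{I'}g'+\sum_{i\in I'}\big(x_i-p_i(\theta^\circ)\big)\,\mathsf E_{A_i}\partial_ig'. \tag{11}$$
Insert the representations from Step 2, and write $x_i-p=(1-p)\mathbf 1_{x_i=1}-p\mathbf 1_{x_i=0}$. This represents $g'$ with at most $1+2n(4n)^{m-1}$ terms. The majorant is at most $|\mathsf E_{I'}g'|+\sum_i\mathsf E_{A_i}h_i$. The constant term contributes $P_{\theta^\circ}(\pi')\,|P_{\theta^\circ}(g')|\le G$ to the norm.

For the other terms, fix $\theta\in\Theta$ and condition on $t_i=t$. Each other coordinate of $I'$ then lies in $A_i$ independently with probability $t$. Put $\vartheta=t\theta^\circ+(1-t)\theta\in\Theta$. Because rates are affine in the parameter,
$$\mathbb E\big[P_\theta(\mathbf 1_{\pi'}\mathsf E_{A_i}h_i)\,\big|\,t_i=t\big]=P_\theta(\pi')\,P_\vartheta(h_i)\le P_\vartheta(\pi')\,P_\vartheta(h_i)\le\|\mathbf 1_{\pi'}h_i\|.$$
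The middle inequality holds because $\theta\mapsto P_\theta(\pi')$ is log-concave and maximal at $\theta^\circ$.

Sum this bound over $i$ and over $\theta\in\mathcal G$. By (6) and (10), some order satisfies
$$\Big\|\mathbf 1_{\pi'}\sum_i\mathsf E_{A_i}h_i\Big\|\le8e\,n^{D+1}\Lambda^{m-1}G.$$
Use that order in (11), and multiply by the indicator of the coordinates fixed in Step 1. In total there are at most $1+3n(4n)^{m-1}\le(4n)^m$ terms. The norm is at most $(n+1+8en^{D+1})\Lambda^{m-1}G\le\Lambda^mG$. ∎

**Lemma 10 (The noise detects sparse functions).** *Every $d$-sparse $f$ satisfies*
$$\|f\|\le e\,(7n^2)^d\max_{U\in\mathcal U}|U(f)|.$$

*Proof.* Fix $p=p(\theta)$ with $\theta\in\mathcal G$, and put $H_m(f)=\max_{|T|\le m}|P_{p+\mathbf 1_T/n}(f)|$. We show that every $m$-sparse function of $x_1,\dots,x_j$ satisfies
$$P_p(|f|)\le(1+6jn)^mH_m(f). \tag{12}$$
The lemma then follows from (6). We use induction on $j$. The cases $j=0$ and $m=0$ are immediate.

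Let $f_0,f_1$ be the restrictions to $x_j=0,1$. Put $u=(1-p_j)f_0+p_jf_1$ and $u'=u+(f_1-f_0)/n$. The function $u$ is $m$-sparse, and both $H_m(u)$ and $H_{m-1}(u')$ are at most $H_m(f)$.

Each term of $f$ requires $x_j=1$, requires $x_j=0$, or leaves $x_j$ free. These three kinds vanish in $f_0$, $f_1$ and $f_1-f_0$, respectively. One of these three functions, call it $h$, therefore keeps at most two thirds of the terms and is $(m-1)$-sparse.

In each case, $h$ is a linear combination of $u$ and $u'$ whose coefficients have absolute sum at most $3n$. So $H_{m-1}(h)\le3nH_m(f)$. In each case, the triangle inequality also gives $P_p(|f|)\le P_p(|u|)+2P_p(|h|)$. With $a=1+6(j-1)n$, the induction hypothesis bounds this by
$$(a^m+6na^{m-1})H_m(f)\le(1+6jn)^mH_m(f).\qquad∎$$

Define
$$\langle f,f'\rangle_*=\gamma^2\sum_{U\in\mathcal U}U(f)\,U(f').$$
This is the covariance of the Gaussian parts of $\widetilde R(f)$ and $\widetilde R(f')$. By Lemma 10, it is positive definite on the span of any $N$ context indicators.

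**Lemma 11 (Signal against noise).** *Fix $j\le K$, the words $\sigma_{<j}$, and a $d$-sparse $f$ with $\langle f,f\rangle_*=1$. Except with probability $(4n)^d(2/3)^r$ over $\sigma_j$, every $\sigma_{>j}$ satisfies*
$$|\mu_\sigma(f)-\mu_{\sigma^{(j)}}(f)|\le\eta.$$

*Proof.* Take the representation from Lemma 9, which does not depend on $\sigma_j$. By Lemma 10, each of its terms satisfies
$$|c_y|L(y)\le\|\bar f\|\le e\,(7n^2\Lambda)^d/\gamma.$$
Apply Lemma 8(ii) to its at most $(4n)^d$ contexts, with a union bound. The total is at most $2e^{1-k}(28n^3\Lambda)^d/\gamma=\eta$. ∎

## D PROOF OF THE LOWER BOUND

**A linear oracle.** Fix a $(K,M)$-sampler, and extend it arbitrarily to answer sequences that no model produces. For each query $y$, reveal $\widetilde R(y)$ and all the masses $\widetilde R(y\cap\{x_i=1\})$ for free $i$. Give their ratios to the sampler as its heads, replacing any ratio that is undefined or outside $[0,1]$ by $1/2$. This defines an experiment for every $z$. For valid $z$, it is the sampler's true execution on $R$. At most $N$ context masses are revealed.

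Apply Gram–Schmidt for $\langle\cdot,\cdot\rangle_*$ to these indicators in query order, dropping dependent ones. Let $\Phi_j$ be the set of new orthonormal functions in round $j$. They are $d$-sparse and are determined before that round's answers. The offset $\gamma nJ\sum_UU$ in (9) is public. The revealed masses are therefore equivalent to the observations
$$Y_\phi=\mu_\sigma(\phi)+Z_\phi,\qquad Z_\phi=\gamma\sum_Uz_U\,U(\phi),\qquad \phi\in\Phi_j.$$
The vectors $(\gamma U(\phi))_U$ are orthonormal across all rounds. Condition on $\sigma$, the seed and all earlier observations. By induction over rounds, the projection of $z$ orthogonal to the earlier vectors remains standard Gaussian. Hence $(Z_\phi)_{\phi\in\Phi_j}$ are conditionally independent standard normals.

**An ideal experiment.** Run the same sampler, but in round $j$ supply $Y_\phi=\mu_{\sigma^{(j)}}(\phi)+Z_\phi$ with fresh standard normals. Reconstruct masses and heads from these observations as before. In this experiment, $(\sigma_{<j},\Phi_j)$ is independent of $\sigma_j$. The output, jointly with $\sigma_{\le K}$, is independent of $\sigma_{K+1}$.

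Use the same $\sigma$ and seed in both experiments, and couple each round maximally while the histories agree. Two identity-covariance Gaussians have TV distance at most the $\ell_1$ distance between their means. By Lemma 11, the probability of any disagreement is at most
$$\sum_{j=1}^K\mathbb E_{\rm ideal}\min\Big\{1,\sum_{\phi\in\Phi_j}|\mu_\sigma(\phi)-\mu_{\sigma^{(j)}}(\phi)|\Big\}\le N\big[(4n)^d(2/3)^r+\eta\big]\le\frac2{n^2}. \tag{13}$$

**A test of the output.** Let
$$\mathcal A_\sigma=\{x\in\{0,1\}^n:P_{\theta_{K+1}}(x)\ge e^{-k}L(x)\}.$$
By (6), $\sum_xL(x)\le en^D$. The choice of $k$ then gives $P(\mathcal A_\sigma^c)\le e^{1-k}n^D\le n^{-2}$.

By (5), Lemma 8(i) with $j=K+1$ applies to every full assignment. The ideal output therefore lies in $\mathcal A_\sigma$ with probability at most $(2/3)^r\le n^{-2}$. By (13), the real output does so with probability at most $3n^{-2}$.

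Conditioning on validity, some $\sigma$ and some valid $z$ have $Q_R(\mathcal A_\sigma)\le4n^{-2}$. For this instance,
$$\mathrm{TV}(P,Q_R)\ge1-5n^{-2}\ge1-1/n.$$
Together with Appendix A.4, this proves Theorem 4. ∎

## E PROOF OF THE UPPER BOUND

Fix an instance of budget $B\le1/1600$. For rates $a,a'\in[1/8,3/8]$, the inequality $\mathrm{KL}\le\chi^2$ gives
$$\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\le10(a-a')^2. \tag{14}$$

### E.1 HEADS AT A RANDOM PILOT

**Lemma 12.** *Let $0<s\le1/2$. Draw $t$ uniformly from $[0,s]$, put each coordinate in $S$ independently with probability $t$, and draw $X\sim P$. With probability at least $0.98$,*
$$\sum_{i\notin S}(q_i(X_S)-p_i)^2\le10^7(B+B^2/s). \tag{15}$$

*Proof.* Put $f=R/P$ and $g=\sqrt f-1$. Then $f=1+2g+g^2$, and
$$\mathbb Eg^2=2-2\mathbb E\sqrt f\le-2\log\mathbb E\sqrt f\le B.$$
Define
$$\xi_i=\frac{X_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad Z=\mathbb E[g^2\mid X_S],\qquad c_i=\mathbb E[g^2\xi_i\mid X_S],\qquad V=\sum_{i\notin S}c_i^2.$$
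Bayes' rule gives
$$q_i(X_S)-p_i=\sqrt{p_i(1-p_i)}\ \frac{\mathbb E[f\xi_i\mid X_S]}{\mathbb E[f\mid X_S]}.$$
If $Z\le1/16$, the denominator is at least $(1-\sqrt Z)^2\ge1/2$. Bessel's inequality gives $\sum_{i\notin S}\mathbb E[g\xi_i\mid X_S]^2\le Z$. Hence, on $\{Z\le1/16\}$,
$$\sum_{i\notin S}(q_i(X_S)-p_i)^2\le8Z+2V. \tag{16}$$

To bound $V$, note that revealing coordinate $i$ changes $Z$ to $Z'=Z+c_i\xi_i\in[0,8Z]$. Averaging over $X_i$,
$$\sqrt Z-\mathbb E\sqrt{Z'}=\frac{\mathbb E(\sqrt{Z'}-\sqrt Z)^2}{2\sqrt Z}\ge\frac{c_i^2}{32Z^{3/2}},$$
since $(\sqrt{Z'}+\sqrt Z)^2\le16Z$. When $Z=0$, all $c_i$ vanish and we read these ratios as zero.

Let $\Psi(t)=\mathbb E[\sqrt Z\mid t]$. Differentiating in the inclusion probability (the Margulis–Russo formula) gives
$$-\Psi'(t)\ge\frac1{32(1-t)}\,\mathbb E[V/Z^{3/2}\mid t].$$
Now $\Psi\ge0$ and $\Psi(0)\le\sqrt B$. Integrating over $[0,s]$ yields $\mathbb E[V/Z^{3/2}]\le32\sqrt B/s$. Also $\mathbb EZ\le B$.

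By Markov's inequality, with probability at least $0.98$ we have both $Z\le100B\le1/16$ and $V\le3200\sqrt B\,Z^{3/2}/s$. Substituting in (16) proves (15). ∎

### E.2 ONE ROUND OF CONTRACTION

Suppose we hold $\hat p\in[1/8,3/8]^n$ with $\|\hat p-p\|_2^2\le v$, for a known $v$. Put
$$\hat P=P_{\hat p},\qquad m=\lfloor M^{1/4}\rfloor,\qquad s=\min\Big\{\frac12,\frac{\log m}{2000v}\Big\}.$$

**Selecting a pilot.** Draw $(t,S)$ as in Lemma 12, and draw $m$ independent proposals from the marginal $\hat P_S$. Query every prefix of every proposal. This gives the model probability of each proposal and the heads at it. Accept each proposal $y$ independently with probability $\min\{1,R(y)/(\sqrt m\,\hat P(y))\}$. Keep the first accepted proposal, or the first proposal if none is accepted.

Given $S$, let $\alpha=\sum_y\min\{R(y),\sqrt m\hat P(y)\}\le1$. The probability of keeping $y$ is at least
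$$\frac{1-e^{-\alpha\sqrt m}}{\alpha}\min\{R(y),\sqrt m\hat P(y)\}\ge(1-e^{-\sqrt m})\min\{R(y),\sqrt m\hat P(y)\}. \tag{17}$$
For $X\sim P$, (14) gives $\mathbb E\log[P(X_S)/\hat P(X_S)]\le10sv$. The negative part of this logarithm has mean at most one. Markov's inequality therefore gives, for large $n$,
$$\Pr\{P(X_S)>\sqrt m\,\hat P(X_S)\}\le\frac{2(10sv+1)}{\log m}\le0.02.$$
Outside this event, the minimum in (17) is at least $\min\{R(y),P(y)\}$. Also $\mathrm{TV}(P,R)\le\sqrt{B/2}\le0.02$. The kept pilot thus satisfies (15) with probability at least
$$(1-e^{-\sqrt m})(0.98-0.02-0.02)\ge0.9.$$

**Covering all coordinates.** Draw $t$ and independent uniform labels $u_i\in[0,1]$. The sets $S=\{i:u_i<t\}$ and $S'=\{i:u_i>1-t\}$ are disjoint, and each has the law used above. Select a pilot on each. Form a candidate rate vector from the first pilot's heads outside $S$ and the second pilot's heads on $S$. Clip it to $[1/8,3/8]^n$. With probability at least $0.8$, its Euclidean distance from $p$ is at most $a$, where
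$$a^2=2\cdot10^7(B+B^2/s).$$

**Amplification.** Form $\lceil16\log n\rceil$ independent candidates. By Hoeffding's inequality, more than half are within $a$ of $p$, except with probability $n^{-2}$. Choose a candidate within $2a$ of more than half of the candidates, or keep $\hat p$ if there is none. On the good event such a candidate exists, and any such candidate is within $3a$ of $p$. Its squared error is at most
$$9a^2\le C_1\big(B+B^2v/\log M\big).$$
All contexts in this procedure are chosen before any of its answers are seen, so it takes one round. Their number is at most $2\lceil16\log n\rceil m(n+1)\le M$.

### E.3 ITERATION

Start from $\hat p=(1/4,\dots,1/4)$ and $v_0=n$. Put $\chi=C_1B^2/\log M$ and $v_{j+1}=C_1B+\chi v_j$. For $B$ below an absolute constant, $\chi\le B\le1/2$. Hence $v_j\le2C_1B+n\chi^j$.

Run $\min\{K,K_0\}$ rounds, where $K_0=1+\lceil\log_2n\rceil$, and note that $n\chi^{K_0}\le B$. The total failure probability is at most $K_0/n^2\le1/n$. Otherwise, (14) and Pinsker's inequality give $\mathrm{TV}(P,P_{\hat p})\le\sqrt{5v}$ for the final bound $v$. This is (3), and Theorem 5 follows. ∎

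## F COMBINING THE BOUNDS

**Theorem 3(a).** Put $\Gamma=\log(1/B)+\log\log M$. For small $c$, we have $CB/\sqrt{\log M}\le e^{-\Gamma/2}$. With $K=\lceil2\log n/\Gamma\rceil$, Theorem 5 gives error at most $C\sqrt B+n^{-1/2}+n^{-1}\le\varepsilon$.

For the converse, $M\ge n^2$ implies $\ell\le\frac32\log M$, so $\log(\ell^{24}/B)\le48\Gamma$. With $\Delta=1/4$, condition (2) holds whenever $1\le K\le\log(n/16)/(96\Gamma)$. Theorem 4 excludes all these depths, and $K_n^*\ge1$ by definition.

**Theorem 3(b).** For the lower bound on $B_n^*$, substitute $B=c_{K,\varepsilon}\sqrt{\log M}\,n^{-1/(2K)}$ in Theorem 5. For the upper bound, take $B=4\ell^{24}n^{-1/(2K)}$ and $\Delta=1/4$ in Theorem 4, and use monotonicity in $B$. Both budgets tend to zero in the stated range of $M$.

**Theorem 3(c).** If $2\beta K\ge1$, the right side of (3) tends to zero. If $2\beta K<1$, condition (2) holds eventually with $\Delta=1/4$, because $\ell=n^{o(1)}$.

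**Corollary 6.** Take $B=\Delta=1/\log n$ and $K=\lfloor\log n/(60\log\log n)\rfloor$. The logarithm of the left side of (2) is $(1/6-o(1))\log n$, so (2) holds.

We use truncation, as in Anonymous (2026, Lemma 8). Stop the sampler with an arbitrary output if it attempts round $K+1$, and apply Theorem 4 to the stopped sampler. On the resulting instance, the two output laws differ in TV by at most the probability of exceeding $K$ rounds. That probability is therefore at least $1-\varepsilon-1/n$. If accuracy is measured against $R$, it is at least $1-\varepsilon-1/n-B$. Multiplying by $K$ bounds the expected number of rounds. ∎
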